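# Design and Analysis of Asymptotically Optimal Autoscaling under Deadline and Budget Constraints: A Cube Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoscaling saves operation cost, but every new server is paid for during its setup time. We ask how small the budget can be, over all autoscaling policies, when jobs must enter service within a deadline $d$. Arrivals are Poisson with known rate $\lambda\to\infty$, service times have mean one and finite moments of all orders, and setup times are general with positive effective cost $\beta$. For $d$ between $\lambda^{-1/2+\zeta}$ and a constant, with $\zeta>0$ fixed, we prove that the minimum overhead from idle servers, setups and lost jobs is asymptotic to $\kappa\beta m^2/(\lambda d^3)$. Here $m$ is half the second moment of the service time. The factor $\kappa$ is computable, and tends to a universal constant of about 264 as $d\to0$. An algorithm with two thresholds per server comes arbitrarily close to this minimum. Static provisioning and the Deadline and Budget Constrained Autoscaling (DBCA) algorithm cost at least $\lambda^{1-o(1)}d^2$ times as much. We also determine the order of the optimal overhead for a family of random deadlines that includes the exponential.

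## 1. Introduction

With Network Functions Virtualization, an operator can supplement its legacy equipment with Virtualized Network Function (VNF) instances that are started and stopped on demand. An instance costs money during its setup, and a request that waits too long is lost. Phung-Duc, Ren, Chen and Yu [1] modeled this tradeoff by a queue with $n_0$ permanent servers and $k$ VNF instances. They proposed DBCA and computed its stationary performance when all times are exponential.

That analysis prices one rule. It leaves open the smallest budget at which *any* rule can meet a deadline, and how that budget can be attained. The difficulty is that a policy may use its whole history, including the ages of all services and setups in progress.

In this paper, we answer both questions for large systems. Take the mean service time as the unit of time, so that the traffic itself occupies $\lambda$ servers. The *overhead* $J$ is the mean number of servers that are idle or in setup, plus a fixed positive multiple of the loss rate. Assume Poisson arrivals of known rate, a fixed service time $X$ with all moments finite, and a fixed setup distribution whose effective cost $\beta$, defined in (3), is positive. Let the deadline be deterministic, with

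$$\lambda^{-1/2+\zeta}\le d\le d_0 \tag{1}$$

for fixed $\zeta,d_0>0$. Theorem 3 shows that the minimum overhead satisfies

$$J^*=(1+o(1))\,\Phi,\qquad \Phi=\frac{\kappa\,\beta m^2}{\lambda d^3},\qquad m=\tfrac12\mathrm E X^2. \tag{2}$$

The factor $\kappa$ depends only on $d/m$ and the fractional part of $\lambda$. It lies between two positive constants, and it tends to an explicit $\kappa_0\approx264$ as $d\to0$.

Thus, for a fixed deadline, the overhead of the *whole system* vanishes like $1/\lambda$. Equal-Area Autoscaling (EAA), proposed below, attains (2) within any factor $1+\varepsilon$, with a loss rate smaller than every power of $1/\lambda$. Like DBCA, it gives each instance an Up and a Down threshold. Unlike DBCA, it stops instances while many jobs are still waiting.

Under the same assumptions, we address the choice of $k$ raised in [1]. At least a constant times $d^{-1}\log\lambda$ instances are necessary, and any larger order suffices when $n_0$ is suitably chosen.

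Section 2 discusses earlier work and Section 3 gives background. Section 4 defines the model and the algorithm, and Section 5 proves (2). Section 6 treats the choice of $k$, DBCA and random deadlines. Section 7 concludes.

## 2. Related Work

Most work on multiserver queues with setup times evaluates a given policy. Exact solutions for exponential setups appear in [2], [3], with legacy servers and abandonment in [1] and batch service in [4]. Williams, Wang and Harchol-Balter [5] determine, up to constants, the mean wait of the on/off policy with deterministic setups. They also point to the need for better policies. For distributed systems, the schemes of [6], [7] make waiting and the *fraction* of wasted servers vanish in a mean-field limit. Such a limit does not distinguish between overheads of order $\sqrt\lambda$, $1$ and $1/\lambda$.

Bell [8] observed that it can pay to stop a server while customers are present. Feinberg and Zhang [9] solve the problem of switching all servers together, and note the lack of a solution for individual servers. For static staffing, the importance of the patience distribution near zero was shown in [10].

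Closest to our method is Brownian drift control with switching costs [11]–[14]. For finitely many drifts and proportional changeover costs, Vande Vate [13] proves that ordered band policies are optimal by constructing a monotone family of functions. That structure guides our construction. Smooth fit and area conditions are also classical in impulse control [15]. Here we solve the confinement problem for an unbounded set of drifts and compute its value. We then prove that this value is the asymptotic optimum of a non-Markovian queue with setup delays and deadlines. We know of no earlier result of the form (2).

We borrow two further devices. The restart cost (3) is that of Luby, Sinclair and Zuckerman [16]. Keeping servers running when the queue is empty goes back to Borovkov and to Iglehart and Whitt [17].

## 3. Background

### 3.1 The Cost of Powering Up

Let $G\in(0,\infty)$ be a setup time. Suppose that a setup is restarted whenever it has run for time $t$ without finishing. The time to success then has mean $\mathrm E\min(G,t)/\mathrm P(G\le t)$ and a geometric tail. Define

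$$\beta=\inf_{t:\,\mathrm P(G\le t)>0}\frac{\mathrm E\min(G,t)}{\mathrm P(G\le t)}. \tag{3}$$

We assume $\beta>0$. For exponential and for deterministic setups, $\beta=\mathrm EG$.

### 3.2 The Origin of the Cube

The following heuristic is not used in the proofs. The deadline allows a queue of about $\lambda d$ jobs, and random fluctuations cross this range in time about $\lambda d^2$. Reversing them requires a change of about $1/d$ servers. A static system pays for a mismatch of this size all the time. A dynamic system pays for $1/d$ setups once per crossing, which gives $\beta/(\lambda d^3)$.

## 4. Proposed Equal-Area Autoscaling Algorithm

### 4.1 System Model

There are $n_0$ legacy servers, which are always active, and $k$ VNF instances. We put $N=n_0+k$. An instance is off, in setup, or active, and an active server is busy or idle. A server that is not off is *powered*.

Jobs arrive in a Poisson process of rate $\lambda$. Service times are copies of $X>0$, where $\mathrm EX=1$ and all moments are finite. Setup attempts take copies of $G$. All these variables are independent. Service is not interrupted, and a job that has not entered service within time $d$ is lost. The system starts empty, with all instances off.

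A policy may start or cancel setups, switch off idle instances, assign waiting jobs to idle servers in any order, and drop waiting or arriving jobs. It may use the model parameters, the observed past and private randomness. It does not see service or setup times in advance, and it acts finitely often in bounded time.

### 4.2 Performance Metrics

| Notation | Meaning |
|---|---|
| $A(t),\ I(t),\ Y(t)$ | Numbers of servers that are active, idle, in setup |
| $L(t),\ Q(t)$ | Numbers of jobs in the system and in the queue |
| $Z(t)$ | Remaining work in the system |
| $\bar R,\ \bar r$ | Rates of lost jobs and of completed setups |
| $\delta=1/(\lambda d)$ | Scaling factor for work |
| $\Lambda=\lambda d^2/m$ | Time scale |
| $h=d/m=\Lambda\delta$ | Scaled capacity of one server |
| $v_j=(j-\lambda)h$ | Scaled surplus capacity of $j$ servers |

A bar denotes an expected time average, or an expected count per unit time, over $[0,T]$. In relations between barred quantities, we omit terms that vanish as $T\to\infty$ with the system fixed. For a fixed weight $\gamma>0$, let

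$$J=\limsup_{T\to\infty}\,(\bar I+\bar Y+\gamma\bar R),$$

and let $J^*$ be the infimum over $n_0$, $k$ and all policies. The mean number of powered servers, which is the *budget*, equals $\lambda-\bar R+\bar I+\bar Y$. Hence $\lambda+J$ is the budget plus a penalty of $1+\gamma$ per lost job.

Constants $c,C>0$ may depend on the two distributions and on fixed parameters such as $d_0,\zeta,\gamma,\eta$. They never depend on $\lambda,d,n_0,k$ or the policy. A quantity is *negligible* if it is $O(\lambda^{-q})$ for every fixed $q$.

### 4.3 The Algorithm

For real $v,w$, let

$$\omega(p)=\frac1{(1+vp)(1+wp)}$$

on the interval where both factors are positive. Given $\sigma>0$, define $p^-<0<p^+$ in that interval, and $\ell>0$, by

$$\int_{p^-}^{p^+}p\,\omega\,dp=0,\qquad \int_{p^-}^{p^+}p^2\omega\,dp=\sigma,\qquad \ell=\int_0^{p^+}p\,\omega\,dp. \tag{4}$$

For $j\in\mathbb Z$, write $p_j^\pm,\ell_j$ for the values at $(v,w)=(v_{j-1},v_j)$. Put

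$$W(\sigma)=h\sum_{i\in\mathbb Z}\ell_i,\qquad z_j=h\sum_{i\le j}\ell_i,$$

$$a_j=z_j+\int_0^{p_j^-}\frac{du}{1+v_ju},\qquad b_j=z_j+\int_0^{p_j^+}\frac{du}{1+v_ju}.$$

Lemmas 1–3 show that these are well defined. **The constant in (2) is $\kappa=1/\sigma$, where $W(\sigma)=1$.**

EAA has an accuracy parameter $\eta\in(0,1/10)$. It uses the $\sigma$ with $W(\sigma)=1-8\eta$, and a timeout $t_0$ at which the ratio in (3) is some $\beta'\le\beta+\eta$. Choose $M=M(\lambda)\le\log^2\lambda$ with $M/\log\lambda\to\infty$, and set

$$n_0=\lfloor\lambda-M/h\rfloor,\qquad N=\lceil\lambda+M/h\rceil,\qquad K=\lfloor(1-\eta)\lambda d\rfloor.$$

If there is less legacy equipment, the difference is made up by instances that are kept on permanently. Instance $j$, for $n_0<j\le N$, obeys two rules.

- **Up, $U_j=\lambda d(4\eta+b_j)$.** When $Q\ge U_j$, the instance becomes *wanted*. If it is off, it begins a *power-up*: a setup that is restarted every $t_0$ time units until it succeeds.
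- **Down, $D_j=\lambda d(4\eta+a_j)$.** When $Q\le D_j$, the instance ceases to be wanted, and any power-up is cancelled. An unwanted active instance switches off when its current task ends.

Service is first come, first served, and arrivals that find $Q=K$ are blocked. Three conventions simplify the analysis.

1. A server that finds the queue empty idles for an independent copy of $X$. We call this a *dummy task*.
2. An expired job leaves a placeholder, which is counted in $Q$. The server that takes it idles for an independent copy of $X$.
3. At time 0, each legacy server idles for an independent time with density $\mathrm P(X>t)$.

A *task* is a service or one of these idle periods. Simultaneous events are processed one at a time.

## 5. Analytical Model

We first study the thresholds. We then bound the overhead of every policy from below, and that of EAA from above. Since $m\ge1/2$, we always have $h\le h_0:=2d_0$.

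### 5.1 The Thresholds

**Lemma 1.** *The system (4) has a unique solution, which is smooth in $(v,w,\sigma)$. Both $p^-$ and $p^+$ increase strictly in $v$ and in $w$. The value $\ell$ increases strictly from $0$ to $\infty$ with $\sigma$. For bounded $\sigma$ and $|v-w|\le h_0$,*

$$|p^\pm|\le C(1+v^2),\qquad \ell\le C\,\frac{\log(2+|v|)}{1+v^2}. \tag{5}$$

*Proof.* As $p$ moves from 0 to either end of the interval, $\int_0^pu\,\omega\,du$ increases to infinity. Indeed, $\omega$ has a pole at a finite end and decays no faster than $u^{-2}$ at an infinite end. So each $\ell>0$ determines one pair $p^\pm$ satisfying the first and third equations. Moreover,

$$\frac d{d\ell}\int_{p^-}^{p^+}p^2\omega\,dp=p^+-p^-,$$

which is positive and increasing. Thus $\ell\mapsto\sigma$ is an increasing bijection of $(0,\infty)$.

The Jacobian of the first two equations in $(p^+,p^-)$ is $p^+p^-\omega(p^+)\omega(p^-)(p^+-p^-)\ne0$, which gives smoothness. Differentiating them in $w$ yields

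$$(p^+-p^-)\,p^\pm\omega(p^\pm)\,\partial_wp^\pm=\int_{p^-}^{p^+}(p-p^\mp)\frac{p^2\omega(p)}{1+wp}\,dp.$$

The right side has the sign of $p^\pm$, so $\partial_wp^\pm>0$. The same holds for $v$ by symmetry.

The map $(v,w)\mapsto(-v,-w)$ sends $p^\pm$ to $-p^\mp$ and preserves $\ell$. By continuity and monotonicity in $\sigma$, it suffices to prove (5) for large positive $v$, where $v/2\le w\le2v$. Then $|p^-|\le1/v$. For $p\ge1/v$ we have $p^2\omega\ge1/(6v^2)$, so $p^+\le1/v+6\sigma v^2$. Finally, $p\,\omega\le1/(w(1+vp))$ for $p>0$, so $\ell\le\log(1+vp^+)/(vw)$. ∎

Let $\phi_j(x)=(e^{v_j(x-z_j)}-1)/v_j$, read as $x-z_j$ if $v_j=0$. Then

$$\phi_j'=1+v_j\phi_j>0.$$

**Lemma 2.** *(a) The graphs of $\phi_{j-1}$ and $\phi_j$ meet at $(a_j,p_j^-)$ and $(b_j,p_j^+)$. Between these points $\phi_{j-1}>\phi_j$, and*

$$\int_{a_j}^{b_j}(\phi_{j-1}-\phi_j)\,dx=h\sigma. \tag{6}$$

*(b) The sequences $a_j$ and $b_j$ increase strictly, with $a_j<b_j$, $\inf a_j=0$ and $\sup b_j=W$.*

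*(c) There are continuous, piecewise smooth functions $\psi_j$ on $(0,W)$ such that*

$$\psi_j'-v_j\psi_j\ge1\ \text{ a.e.},\qquad \psi_{j-1}\ge\psi_j,\qquad\int_0^W(\psi_{j-1}-\psi_j)\,dx=h\sigma.$$

*For fixed $\eta>0$ and bounded $\sigma$, we have $|\psi_j|\le C$ on $[\eta,W-\eta]$, uniformly in $j$, $\lambda$ and $h\le h_0$.*

*Proof.* (a) We have $\phi_j^{-1}(p)=z_j+\int_0^p du/(1+v_ju)$. With $\omega$ taken at $(v_{j-1},v_j)$, it follows that

$$\phi_j^{-1}(p)-\phi_{j-1}^{-1}(p)=h\ell_j-h\int_0^pu\,\omega\,du.$$

This vanishes at $p_j^\pm$ and is positive between them. Integrating by parts, its integral over $[p_j^-,p_j^+]$ is $h\int p^2\omega\,dp=h\sigma$. That integral is the area in (6).

(b) By (a) and Lemma 1, $b_{j+1}=\phi_j^{-1}(p_{j+1}^+)>\phi_j^{-1}(p_j^+)=b_j$. The same argument applies to $a_j$. Clearly $a_j<z_j<b_j$. By (5), $b_j-z_j=\log(1+v_jp_j^+)/v_j\to0$ as $j\to\infty$. Likewise $z_j-a_j\to0$ as $j\to-\infty$.

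(c) Define

$$\psi_j=\begin{cases}\phi_i&\text{on }[a_i,a_{i+1}],\ i<j,\\ \phi_j&\text{on }[a_j,b_{j+1}],\\ \phi_i&\text{on }[b_i,b_{i+1}],\ i>j.\end{cases}$$

By (a) and (b), this function is continuous and increasing on $(0,W)$, and

$$\psi_{j-1}-\psi_j=(\phi_{j-1}-\phi_j)\mathbf 1_{[a_j,b_j]}.$$

On the piece where $\psi_j=\phi_i$, we have $\psi_j'-v_j\psi_j=1+(v_i-v_j)\phi_i$. This is at least 1, because on that piece $\phi_i>0$ if $i>j$ and $\phi_i<0$ if $i<j$.

For the last claim, $\psi_j(b_i)=p_i^+$ when $j\le i$, and so $\psi_j(b_i)\le p_i^+$ for all $j$. By (5), $W-b_i\le W-z_i\le C\log v_i/v_i$ for large $v_i$. Choose $i$ with $0<v_i\le C$ and $b_i\ge W-\eta$. Then $\psi_j\le p_i^+\le C$ on $(0,W-\eta]$. The lower bound is symmetric. ∎

**Remark.** Identity (6) gives the algorithm its name: each pair of consecutive curves encloses the same area.

**Lemma 3.** *The function $W$ is an increasing bijection of $(0,\infty)$. Uniformly in $\lambda$ and $h\le h_0$, its inverse is bounded above and away from zero on compact sets, and $\kappa\,W^{-1}(y)\to1$ as $y\to1$. As $h\to0$, $\kappa$ converges, uniformly in $\lambda$, to*

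$$\kappa_0=\left[\int_0^\infty\Big(\frac{4s^4}{\sinh^2s-s^2}\Big)^{1/3}\Big(\frac{2\coth s}s-\frac1{s^2}-\frac1{\sinh^2s}\Big)ds\right]^3. \tag{7}$$

*Proof.* The Riemann sum $W$ depends on $\lambda$ only modulo 1, and (5) controls its tails. It therefore extends to a continuous function of $(\sigma,h,\lambda)\in(0,\infty)\times[0,h_0]\times\mathbb R/\mathbb Z$, with value $\int\ell(v,v,\sigma)\,dv$ at $h=0$. By Lemma 1, it increases strictly from 0 to $\infty$ in $\sigma$. Its inverse is then jointly continuous, and compactness gives all the uniformity claims.

It remains to compute the case $h=0$. For $v=w>0$ and $y=1+vp$, we have $\int_0^pu\,\omega\,du=(\log y+1/y-1)/v^2$. Direct substitution shows that (4) is solved, in terms of a parameter $s>0$, by

$$1+vp^\pm=e^{\pm s}\frac{\sinh s}s,\qquad \sigma v^3=\frac{2(\sinh^2s-s^2)}s,\qquad \ell=\frac{B(s)}{v^2},$$

where $B(s)=\log(\sinh s/s)+s\coth s-1$. Since $B/v\to0$ at both ends, symmetry and integration by parts give

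$$W=2\int_0^\infty\frac{B}{v^2}\,dv=2\int_0^\infty\frac{B'(s)}{v(s)}\,ds=(\sigma\kappa_0)^{1/3}.\qquad∎$$

### 5.2 A Lower Bound for Every Policy

This subsection needs only $d\le d_0$. For use in Section 6.3, we also allow independent random deadlines, in which case $d$ is a free parameter. Let $O(t)$ count the waiting jobs older than $d$. Under the deterministic deadline, $O=0$.

**Lemma 4.** *Every policy satisfies $\bar Y\ge\beta\bar r$.*

*Proof.* Let the $i$-th setup attempt require time $G_i$. Keep all other randomness fixed and replace $G_i$ by $\infty$. Let $T_i$ be the age at which the attempt would then be cancelled or reach time $T$, with $T_i=0$ if it does not start by time $T$. The variable $T_i$ is independent of $G_i$.

Within $[0,T]$, the actual attempt lasts $\min(G_i,T_i)$, and it succeeds only if $G_i\le T_i$. By (3), $\mathrm E\min(G_i,T_i)\ge\beta\,\mathrm P(G_i\le T_i)$. Sum over $i$. ∎

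Next we show that the scaled workload $x(t)=\delta(Z(t)-\lambda m)$ stays essentially in $[0,1]$, whatever the policy does.

**Lemma 5.** *For fixed $\eta>0$, the time average of $\mathrm P(x(t)\notin[-\eta,1+\eta])$ is at most $C(\Lambda^{-1}+\delta\bar R+\delta\bar O)$.*

*Proof.* Let job $i$ arrive at $s_i$ with service time $X_i$. If every job waited exactly $u$, the workload would be

$$Z_u(t)=\sum_{s_i\le t}\big(X_i-(t-s_i-u)^+\big)^+.$$

By Campbell's formula, its mean tends to $\lambda(m+u)$ and its variance is at most $\lambda(2mu+\mathrm EX^3/3)$.

Compare remaining work job by job. A job whose waiting time up to $T$ is $d+y$, with $y>0$, contributes at most $X_iy$ to $\int_0^T(Z-Z_d)^+dt$, and other jobs contribute nothing. Only lost jobs contribute to $\int_0^T(Z_0-Z)^+dt$, each at most $X_i^2/2$.

The waiting time of job $i$, and whether it is lost, are independent of $X_i$. So the averages of $(Z-Z_d)^+$ and $(Z_0-Z)^+$ are at most $\bar O$ and $m\bar R$. Apply Markov's inequality to these two terms and Chebyshev's inequality to $Z_0$ and $Z_d$. ∎

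**Lemma 6.** *Fix $\eta>0$, and let $H\ge1$ and $\sigma\ge0$. Let $f_j$, $n_0\le j\le N$, be bounded smooth functions with $|f_j'|,|f_j'''|\le H$ and*

$$0\le f_{j-1}-f_j\le h\sigma,\qquad f_j''-v_jf_j'\ge1-H\,\mathbf 1\{x\notin[-\eta,1+\eta]\}.$$

*Then every policy satisfies*

$$\Lambda h\sigma\,\bar r\ \ge\ 1-CH\big(\Lambda^{-1}+d\bar I+d\bar R+\delta\bar O\big).$$

*Proof.* Consider the bounded process $f_{A(t)}(x(t))$, treating a blocked job as an arrival followed by a loss. While $A=j$, arrivals and service give it the drift

$$\lambda\,\mathrm E[f_j(x+\delta X)-f_j(x)]-(j-I)\,\delta f_j'(x).$$

We have $\lambda m\delta^2=1/\Lambda$ and $(j-\lambda)\delta=v_j/\Lambda$. By Taylor's formula, the drift is therefore at least

$$\Lambda^{-1}\big(f_j''-v_jf_j'-CH\delta\big)-H\delta I.$$

The loss of job $i$ lowers the process by at most $H\delta X_i$, and $X_i$ is independent of that loss. A completed setup lowers it by at most $h\sigma$. Switching off does not lower it.

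The total change over $[0,T]$ is bounded. Take expectations, multiply by $\Lambda/T$, and use Lemma 5 together with $\Lambda\delta=h=d/m\le h_0$. ∎

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C$ such that, for all $\lambda$, $d\le d_0$, $n_0$, $k$ and all policies,*

$$\bar Y\ \ge\ \Phi\,\Big[1-\varepsilon-C\big(\Lambda^{-1}+d\bar I+d\bar R+\delta\bar O\big)\Big]. \tag{8}$$

*In particular, for a deterministic deadline $d\le d_0$ with $\lambda d^2\to\infty$, we have $J^*\ge(1-o(1))\Phi$.*

*Proof.* Choose $\sigma$ with $W(\sigma)=1+8\eta$. Let $\varrho$ be a smooth probability density supported in $[-\eta,\eta]$. For $x\in[-2\eta,1+2\eta]$, put

$$\tilde\psi_j(x)=\int\psi_j(x+4\eta+u)\,\varrho(u)\,du.$$

By Lemma 2(c), these functions and their first two derivatives are bounded by $C$, and $\tilde\psi_j'-v_j\tilde\psi_j\ge1$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\eta,1+\eta]$ and vanishes outside $(-2\eta,1+2\eta)$. Let $f_j(x)=\int_{-\infty}^x\chi\tilde\psi_j\,du$. Then $0\le f_{j-1}-f_j\le h\sigma$ and

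$$f_j''-v_jf_j'\ge\chi+\chi'\tilde\psi_j.$$

So Lemma 6 applies with $H\le C$. Since $\Phi=\kappa\beta/(h\Lambda)$, Lemma 4 gives

$$\bar Y\ge\frac{\Phi}{\kappa\sigma}\Big[1-C\big(\Lambda^{-1}+d\bar I+d\bar R+\delta\bar O\big)\Big].$$

By Lemma 3, $\kappa\sigma\to1$ uniformly as $\eta\to0$. This proves (8).

Finally, $Cd\Phi=O(1/\Lambda)$ is eventually smaller than $\min(1,\gamma)$. With $\bar O=0$, (8) then gives $J\ge\Phi(1-\varepsilon-C/\Lambda)$. ∎

### 5.3 The Overhead of EAA

Assume (1), fix $\eta$, and put $\tau=\lambda^{\zeta/4}$. For large $\lambda$,

$$k\le\sqrt\lambda,\qquad \delta\tau\sqrt\lambda\le\lambda^{-3\zeta/4},\qquad \Lambda\ge\lambda^{2\zeta}/m. \tag{9}$$

In this subsection, $Z$ also counts the remaining lengths of idle tasks and placeholders. We identify the length of a placeholder with the unused service time of its job. Thus $Z$ drains at rate $A(t)$, and expiry affects neither $Z$ nor $Q$.

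We use the following consequence of Rosenthal's inequality. A sum of $O(\lambda)$ independent centered variables, with uniformly bounded moments of each order, exceeds $\tau\sqrt\lambda/2$ in absolute value with negligible probability.

**Lemma 7.** *Except with probability negligible uniformly in $t\ge0$, the following hold throughout $[t,t+1]$.*

*(a) Every task or power-up in progress has total length at most $\tau$.*

*(b) $|Z-\lambda m-Q|\le4\tau\sqrt\lambda$.*

*(c) Every admitted arrival reaches a server within time $d$.*

*(d) If $t\ge\lambda$, then $0<Q<K$.*

*Proof.* Use the history in which the length of a task is revealed when it starts. Given this history, the lengths of the waiting tasks are independent copies of $X$. Each new task therefore has a fresh length, so the task endings of the legacy servers form independent stationary renewal processes of rate one.

The number of task starts of any server in a unit interval is dominated by a renewal count. So the number of arrivals and task starts in that interval has $L^2$ norm $O(\lambda)$. The number of threshold crossings has $L^2$ norm $O(\lambda^2)$.

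(a) The length of a task, or of a power-up if never cancelled, is independent of the past at its start and has all moments. Hence the expected number of violations is at most $C\lambda^2\sum_{i\ge0}\mathrm P(\text{length}\ge\max(\tau,i))$, which is negligible. The initial idle periods also have all moments.

(b) With $\rho_i$ the remaining task length at server $i$,

$$Z-\lambda m-Q=\sum_{\text{waiting}}(X_i-1)+\sum_{i\le n_0}(\rho_i-m)+\sum_{i>n_0}\rho_i-(\lambda-n_0)m.$$

By (a) and (9), the last two terms total at most $2\tau\sqrt\lambda$ in absolute value.

The first sum has at most $K$ terms. Apply Rosenthal's bound conditionally at time $t$ and at each arrival or task start, and sum over these events.

At a fixed time, the second sum has independent centered terms. Apply the bound on a grid of mesh $1/\lambda$. It extends between grid points because $\sum_{i\le n_0}\rho_i(u)+n_0u$ is nondecreasing.

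(c) An admitted job reaches a server by the $K$-th legacy task ending after its arrival. The number of such endings in an interval of length $d-1/\lambda$ is a sum of $n_0$ independent renewal counts. Its mean is at least $\lambda d-CM\ge K+\eta\lambda d/2$. Apply Rosenthal's bound to the intervals that start at grid points.

(d) Let $\xi(u)+\lambda u$ be the total work that has arrived by time $u$, including blocked work. We claim that, except with negligible probability,

$$|\xi(u)-\xi(s)|\le\frac M{2h}(u-s)+\eta\lambda d\qquad\text{for all }t-\lambda\le s\le u\le t+1. \tag{10}$$

Replace $X$ by $\min(X,\tau)$. This changes the input in this window with negligible probability, and changes its mean by a negligible amount. Put $\vartheta=M\delta/8$, so that $\vartheta\tau\le1$. At $\pm\vartheta$, the logarithmic moment generating function of the centered increment is at most

$$2m\lambda\vartheta^2(u-s)=\vartheta\,\frac M{4h}(u-s).$$

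So the absolute increment exceeds $\frac M{4h}(u-s)+\eta\lambda d/2$ with probability at most $2e^{-\eta M/16}$. This is negligible because $M/\log\lambda\to\infty$. A union bound over $O(\lambda^4)$ pairs of grid points, and monotonicity of $\xi(u)+\lambda u$, prove (10). By another union bound, we may assume (a) and (b) on the whole window.

Suppose $Q(u)=K$ for some $u\in[t,t+1]$. Let $s\ge t-\lambda$ be the earliest time such that $Q\ge(1-4\eta)\lambda d$ on $[s,u]$. On this interval, all instances are wanted and no dummy task starts. All instances are active after time $s+\tau$. Hence

$$Z(u)-Z(s)\le\xi(u)-\xi(s)-\frac Mh(u-s)+k\tau.$$

By (b), (9) and (10),

$$Q(u)-Q(s)\le2\eta\lambda d-\frac M{2h}(u-s).$$

If $s>t-\lambda$, the left side is at least $3\eta\lambda d-2$. If $s=t-\lambda$, the left side is nonnegative and the right side is negative. Both cases are impossible.

Suppose instead that $Q(u)=0$, and define $s$ by the condition $Q\le4\eta\lambda d$. On $[s,u]$, no instance is wanted and no job is blocked. All instances are off after time $s+\tau$, and dummy tasks only add work. The same estimates give

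$$Q(u)-Q(s)\ge\frac M{2h}(u-s)-2\eta\lambda d.$$

This is again impossible in both cases. ∎

**Theorem 2.** *Under (1) and for fixed $\eta$, EAA has negligible $\bar I$ and $\bar R$, and*

$$\bar Y\le(1+o(1))\,\frac{\beta'}{h\sigma\Lambda}.$$

*Proof.* By Lemma 7(c), Lemma 7(d) and the Cauchy–Schwarz inequality, losses and dummy tasks occur at a negligible rate. Each causes an idle time of mean at most one. This proves the first claim.

Since the thresholds increase with $j$, the wanted instances are always $n_0+1,\dots,n(t)$ for some $n(t)$. Let $\bar n_+$ be the rate of upward unit steps of $n(t)$. The rate of downward steps is no larger. Since $\bar Y\le\beta'\bar n_+$, it suffices to bound $\bar n_+$.

*Test functions.* For $n_0\le j\le N$ we have $|v_j|\le2M$. By (5), $|p_j^\pm|\le\Gamma:=CM^2$. Put

$$g_j=\max(-\Gamma,\min(\phi_j,\Gamma)).$$

Every value $p$ taken by $\phi_j$ satisfies $1+v_jp>0$. Therefore, on both the clipped and the unclipped parts,

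$$0\le g_j'\le1+v_jg_j\le CM^3\quad\text{a.e.} \tag{11}$$

Define $F_j$ on $[-1,3]$ by $F_j'=g_j$, $F_{n_0}(0)=0$ and $F_j(a_j)=F_{j-1}(a_j)$. Extend it continuously by constants. These functions are $\Gamma$-Lipschitz and bounded by a power of $\lambda$.

We follow the process $F_{n(t)}(y(t))$, where $y=x-4\eta$. By Cauchy–Schwarz, the exceptional events of Lemma 7 contribute a negligible amount per unit time to its expected drift and jumps. Outside those events, and after time $\lambda$, we have $y\in[-1,2]$, no job is blocked, and no dummy task starts.

*Steps of $n$.* Neither $\phi_{j-1}$ nor $\phi_j$ is clipped on $[a_j,b_j]$. By (6), $F_{j-1}-F_j$ equals 0 at $a_j$ and $h\sigma$ at $b_j$.

The difference $\Delta=\phi_{j-1}-\phi_j$ vanishes at both points and satisfies $\Delta'=v_{j-1}\Delta-h\phi_j$. Within distance $1/M$ of either point, Gronwall's inequality gives first $|\phi_j|\le C\Gamma$, and then

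$$|g_{j-1}-g_j|\le|\Delta|\le ChM.$$

At a step of $n$, the queue length is within 1 of the relevant threshold. By Lemma 7(b) and (9), $y$ is then within $5\lambda^{-3\zeta/4}$ of $b_j$ for an upward step, or of $a_j$ for a downward step. So an upward step changes the process by $-h\sigma+o(h)$, and a downward step changes it by $o(h)$.

*Arrivals and service.* By (11), $g_n'(y+u)\le1+v_ng_n(y)+CM^4u$ for almost every $u\ge0$. Hence, when $\delta X\le1$,

$$F_n(y+\delta X)-F_n(y)\le\delta Xg_n(y)+\tfrac12\delta^2X^2\big(1+v_ng_n(y)\big)+CM^4\delta^3X^3.$$

The contribution of $\delta X>1$ is negligible. Take the expectation over $X$, multiply by $\lambda$, and add the service term $-A\delta g_n(y)$. Since $v_n/\Lambda=(n-\lambda)\delta$, the resulting drift is at most

$$\frac{1+o(1)}\Lambda+\delta\Gamma\,|A-n|.$$

A difference between $A$ and $n$ comes from power-ups in progress and from unwanted instances finishing their tasks. By Lemma 7(a), the average of $|A-n|$ is at most $(\beta'+\tau)\bar n_+$ plus a negligible term. Also $\delta\Gamma\tau=h\Gamma\tau/\Lambda=o(h)$ by (9).

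*Conclusion.* The process is bounded, so its long-run mean rate of change is zero. Adding the contributions gives

$$0\le\frac{1+o(1)}\Lambda-\big(h\sigma-o(h)\big)\,\bar n_+.$$

By Lemma 3, $\sigma$ is bounded away from zero. Hence $\bar n_+\le(1+o(1))/(h\sigma\Lambda)$. ∎

**Theorem 3 (cube law).** *Consider the model of Section 4.1 with $\beta>0$. As $\lambda\to\infty$, uniformly over deterministic deadlines satisfying (1),*

$$J^*=(1+o(1))\,\frac{\kappa\,\beta m^2}{\lambda d^3}.$$

*If also $d\to0$, then $\kappa$ may be replaced by the constant $\kappa_0$ of (7). For every $\varepsilon>0$, EAA with a sufficiently small fixed $\eta$ has a negligible loss rate, and has overhead at most $(1+\varepsilon)J^*$ for large $\lambda$.*

*Proof.* Theorem 1 gives the lower bound. Theorem 2 gives $J\le(1+o(1))\,\Phi\,\beta'/(\beta\kappa\sigma)$ for EAA. By Lemma 3, $\beta'/(\beta\kappa\sigma)\to1$ uniformly as $\eta\to0$, and $\kappa\to\kappa_0$ as $d\to0$. ∎

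**Remark.** Under (1), the value $\lambda+\Phi$ is a sharp budget threshold. A budget of $\lambda+(1+\varepsilon)\Phi$ allows a negligible loss rate. A budget of at most $\lambda+(1-\varepsilon)\Phi$ forces $\bar R\ge(\varepsilon/2-o(1))\Phi$, by Theorem 1 with $\gamma=1$.

## 6. Impacts of the System Parameters

Sections 6.1 and 6.2 assume a deterministic deadline satisfying (1).

### 6.1 Impacts of the Number of VNF Instances $k$

**Theorem 4.** *For any $n_0$, every policy with $k$ instances satisfies*

$$J\ge d^{-1}\big(c\,e^{-5kh}-C/\Lambda\big).$$

*Proof.* We choose one function $\phi$ with $\phi'-v_j\phi\ge1$ on $[-1,2]$ for all $n_0\le j\le N$.

- If all $v_j\ge0$, take $\phi=x-2$.
- If all $v_j\le0$, take $\phi=x+1$.
- Otherwise $|v_j|\le kh$ for all $j$, and we take $\phi=\sinh(2(kh+1)x)$.

Let every $f_j$ equal $\int_{-\infty}^x\chi\phi\,du$, with the cutoff $\chi$ of Theorem 1 for $\eta=1/2$. Lemma 6 applies with $\sigma=0$ and $H=Ce^{5kh}$. It gives $1\le Ce^{5kh}(\Lambda^{-1}+d\bar I+d\bar R)$. ∎

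With $k=0$, static provisioning costs at least $c/d$ for large $\lambda$, which is of order $\lambda d^2$ times the optimum. More generally, $J=O(\Phi)$ requires $k\ge c\,d^{-1}\log\lambda$. EAA uses $k\approx2M/h$, where $M/\log\lambda$ may diverge arbitrarily slowly. For a fixed deadline, slightly more than $\log\lambda$ virtualized servers therefore give the full benefit of autoscaling.

### 6.2 Impacts of the Thresholds

Call a policy *reactive* if it always keeps at least $\min(L(t),N)$ servers powered. DBCA is reactive for every choice of $n_0$, $k$ and system capacity.

**Theorem 5.** *For every $\varepsilon>0$ and all large $\lambda$, every reactive policy has $J\ge\lambda^{-\varepsilon}/d$.*

*Proof.* Put $N'=\lambda+1/d$. If $N\le N'$, then all $v_j\le2$. The preceding proof, with $\phi=e^{3(x+1)}$, gives $J\ge c/d$.

Suppose $N>N'$, and let $s=\lambda^{\varepsilon/2}$. Count the jobs with $t<s_i\le t+s<s_i+X_i$. This count is independent of $L(t)$, and is Poisson with mean $\lambda\,\mathrm E\min(X,s)\ge\lambda-1$. Since $1/d=o(\sqrt\lambda)$, it is at least $N'$ with probability at least $1/3$.

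Each counted job is either present at time $t+s$ or lost during $(t,t+s]$. On the above event, the number of servers powered at time $t+s$ is therefore at least $N'$ minus the number of those losses. It is also at most $L(t)+I(t)+Y(t+s)$ plus the number of setups completed in $(t,t+s]$. Averaging over $t$,

$$\tfrac13\,\overline{(N'-L)^+}\le\bar I+\bar Y+s(\bar r+\bar R).$$

On the other hand, $\min(L,N')$ never exceeds the number of powered servers, whose average is at most $\lambda+\bar I+\bar Y$. Thus

$$\overline{(N'-L)^+}\ge1/d-\bar I-\bar Y.$$

With Lemma 4, these two inequalities give $1/d\le CsJ$. ∎

Under a deterministic deadline satisfying (1), every tuning of DBCA therefore costs at least $\lambda^{1-o(1)}d^2$ times the optimum.

### 6.3 Impacts of the Deadline Distribution

Now let the deadlines be i.i.d., independent of everything else, and unseen until they expire. Suppose that their hazard rate $\theta(t)$ does not depend on $\lambda$, and that for some $\nu\ge1$ and $c_1,c_2>0$,

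$$\theta(t)\ge c_1\min(t,1)^{\nu-1}\ \ (t>0),\qquad\theta(t)\le c_2t^{\nu-1}\ \ (0<t\le1). \tag{12}$$

The exponential deadlines of [1] have $\nu=1$. Erlang deadlines with $\nu$ phases also satisfy (12).

**Theorem 6.** *Under (12), with the other assumptions of Section 4.1 and $\beta>0$,*

$$J^*=\Theta\big(\lambda^{(3-\nu)/(3+\nu)}\big).$$

*Proof.* Put $d=b\lambda^{-2/(3+\nu)}$ for a large constant $b$. Then (8), with $\varepsilon=1/4$, gives

$$\bar Y/\Phi+C(d\bar I+d\bar R+\delta\bar O)\ge1/2.$$

Each waiting job older than $d$ expires at rate at least $c_1d^{\nu-1}$, so $\bar R\ge c_1d^{\nu-1}\bar O$. Hence $J\ge c\min(\Phi,\,1/d,\,\lambda d^\nu)$, which has the stated order.

For $\nu>1$, this $d$ satisfies (1), and we run EAA with it. Because of the placeholders, the deadlines do not affect $Q$ or the setups. By Lemma 7(c), they add $O(\lambda d^\nu)$ to both $\bar R$ and $\bar I$. So $J=O(\Phi+\lambda d^\nu)$.

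For $\nu=1$, use $\lceil\lambda\rceil$ permanent servers and allow no waiting. Erlang's loss formula, which holds for general service times, gives $\bar R=O(\sqrt\lambda)$. Then $\bar I\le1+\bar R$. ∎

For exponential deadlines, no autoscaling policy improves on static provisioning by more than a constant factor. For $\nu>3$, the optimal overhead tends to zero.

### 6.4 Numerical Values

Numerical integration of (7) gives $\kappa_0^{1/3}\approx6.42$, so $\kappa_0\approx264$. At $v=w=0$, (4) gives $p^\pm=\pm(3\sigma/2)^{1/3}$. For small $d$ and $\eta$, the instance with index nearest to $\lambda$ is therefore started when the queue reaches about $0.68\lambda d$, and stopped when it falls to about $0.32\lambda d$. For small $d$, the factor $m^2$ makes the overhead with deterministic service one quarter of that with exponential service.

These results are asymptotic, and we report no simulations. Since $\kappa_0$ is large, a gain over static provisioning should be expected only when $\lambda d^2$ is much larger than $\beta$. We make no claim for the system sizes simulated in [1].

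## 7. Conclusions

For Poisson traffic of known rate and deterministic deadlines in the range (1), we have found the minimum overhead of autoscaling, including its constant. Under our assumptions, the service distribution enters only through its first two moments, and the setup distribution only through its restart cost. Two thresholds per instance and a small pool of instances come arbitrarily close to the minimum. Policies that always power a server for every waiting job, up to the available number, cannot do so.

Three problems remain open: the exact constant for random deadlines, the boundary regime where $d$ is of order $\lambda^{-1/2}$, and arrival rates that are unknown or vary over time.

## References

[1] T. Phung-Duc, Y. Ren, J.-C. Chen, Z.-W. Yu, "Design and analysis of deadline and budget constrained autoscaling (DBCA) algorithm for 5G mobile networks," arXiv:1609.09368, 2016.

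[2] A. Gandhi, S. Doroudi, M. Harchol-Balter, A. Scheller-Wolf, "Exact analysis of the M/M/k/setup class of Markov chains via recursive renewal reward," *Proc. ACM SIGMETRICS*, 2013.

[3] T. Phung-Duc, "Exact solutions for M/M/c/Setup queues," *Telecommunication Systems*, 2017.

[4] T. Le-Anh, T. Phung-Duc, "Energy-performance tradeoffs in server farms with batch services and setup times," arXiv:2610.04881, 2026.

[5] J. Williams, W. Wang, M. Harchol-Balter, "An upper bound on the M/M/k queue with deterministic setup times," arXiv:2512.16854, 2025.

[6] D. Mukherjee, S. Dhara, S. Borst, J. S. H. van Leeuwaarden, "Optimal service elasticity in large-scale distributed systems," arXiv:1703.08373, 2017.

[7] J. Anselmi, "Asynchronous load balancing and auto-scaling: Mean-field limit and optimal design," arXiv:2204.02352, 2022.

[8] C. E. Bell, "Turning off a server with customers present: Is this any way to run an M/M/c queue with removable servers?" *Operations Research*, 1975.

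[9] E. Feinberg, X. Zhang, "Optimal switching on and off the entire service capacity of a parallel queue," arXiv:1308.0039, 2013.

[10] S. Zeltyn, A. Mandelbaum, "Call centers with impatient customers: Many-server asymptotics of the M/M/n+G queue," *Queueing Systems*, 2005.

[11] H. Chernoff, A. J. Petkau, "Optimal control of a Brownian motion," *SIAM Journal on Applied Mathematics*, 1978.

[12] M. Ormeci Matoglu, J. Vande Vate, "Drift control with changeover costs," *Operations Research*, 2011.

[13] J. H. Vande Vate, "Average cost Brownian drift control with proportional changeover costs," *Stochastic Systems*, 2021.

[14] R. C. Dalang, L. Vinckenbosch, "Optimal expulsion and optimal confinement of a Brownian particle with a switching cost," *Stochastic Processes and their Applications*, 2014.

[15] J. M. Harrison, T. M. Sellke, A. J. Taylor, "Impulse control of Brownian motion," *Mathematics of Operations Research*, 1983.

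[16] M. Luby, A. Sinclair, D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, 1993.

[17] D. L. Iglehart, W. Whitt, "Multiple channel queues in heavy traffic. I," *Advances in Applied Probability*, 1970.
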